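# Estimating Unobserved Networks of Any Density from Outcomes and Characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that recover a network from a short panel typically assume that it is sparse, or differs sparsely from a known network. We show that observed characteristics can replace this assumption. We study a Gaussian social interactions model with $N$ individuals, $T\le N$ independent periods, and nonnegative links whose row and column sums are at most a known $\rho<1$. The network is either undirected with homoskedastic shocks, or directed with an exogenous covariate. If links form independently given $K$ observed types, a polynomial-time estimator recovers the realised network and its multiplier matrix in operator norm at rate $(\ln N/T)^{1/4}+\sqrt{(K+\ln^2N)/T}$. Degrees are unrestricted and links may be arbitrarily weak. The rate is minimax when $T\ge\ln^3N$, $K\le T$ and types have equal sizes. If types are hidden, no estimator is uniformly consistent, even when there are only two.

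**Keywords**— Networks, characteristics, minimax estimation, counterfactuals

**JEL Codes:** C13, C31, D85

## 1 Introduction

A network matters for policy because it determines how an intervention spreads. In the linear social interactions model with adjacency matrix $G$, a change $a$ in incentives moves outcomes by $(I-G)^{-1}a$. To evaluate all interventions at once, a researcher needs $G$ in operator norm. Finding the strong links is not enough, because many weak links can together produce a large multiplier.

Marray (2025) proposes estimating $G$ from two sources: the covariance of outcomes, and the characteristics that govern who links with whom. His error bound limits degrees and requires every link to exceed a multiple of $\tau=\sqrt{\ln N/T}$. This leaves open what the two sources can achieve together that neither can achieve alone.

We show that together they make sparsity unnecessary. Links much larger than $\tau$ can be seen in outcomes. Smaller links cannot, but their randomness averages out, so their joint effect is close to a function of characteristics. Our estimator thresholds individual links and then restores the lost influence through the characteristics.

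We prove three results for Gaussian panels with $T\le N$ and nonnegative networks whose row and column sums are bounded below one. They cover undirected networks with homoskedastic shocks, and directed networks with an exogenous covariate and correlated shocks.

First, we bound the error for every fixed network, without a model of link formation. Characteristics enter through one quantity, which measures how far the weak links are from a function of them.

Second, suppose that links form independently given a bounded number of types, with expected degrees at most $d$. For $d\ge\ln N$ and $T\ge\ln^3N$, the error is of order

$$\min\Big\{\sqrt{d\ln N/T},\ (\ln N/T)^{1/4}\Big\}.$$

The panel length needed for consistency is therefore polylogarithmic in $N$ whatever the density. The estimator does not know $d$, the interaction rates or the distribution of link weights.

Third, this rate cannot be improved. If the types are not observed, the worst-case error stays bounded away from zero for all $T\le N$.

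Our work contributes to the literature that recovers networks from panels under exact or approximate sparsity (Manresa, 2013; Ata et al., 2018; Battaglini et al., 2021; De Paula et al., 2025). The closest specifications are those of Lam and Souza (2020) and Chernozhukov et al. (2021), who add sparse adjustments to prespecified networks. A random network of large degree does not differ sparsely from its mean. Li et al. (2026) allow dense networks, but observe a noisy copy of the adjacency matrix. Breza et al. (2020) and Parise and Ozdaglar (2023) work with a formation model in place of the realised links. We know of no earlier panel estimator that is consistent in operator norm across all densities with $T\ll N$.

In statistics, the worst-case operator norm rate for covariance and precision matrices with $d$ entries per row is $d\tau$. For rows in an $\ell_q$ ball with $q<1$ it is of order $\tau^{1-q}$ (Cai and Zhou, 2012; Cai et al., 2016). These bounds give nothing at $q=1$, which is all that stability provides. Under the formation model we obtain $\sqrt d\,\tau$ in place of $d\tau$, and $\sqrt\tau$ at $q=1$. The latter is the classical Euclidean rate for a single vector in an $\ell_1$ ball (Donoho and Johnstone, 1994), here attained by the whole matrix.

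Splitting a parameter into sparse and dense parts is an established idea (Chandrasekaran et al., 2012; Chernozhukov et al., 2017). We also borrow a linear program from Cai et al. (2011), debiasing from Janková and van de Geer (2015), and minimum distance selection from Yatracos (1985). Our bound on thresholded noise is a nonlinear version of results on masked covariances (Levina and Vershynin, 2012; Chen et al., 2012). The new step makes the bias of thresholding depend on a link's weight alone, so that characteristics can undo it.

**Outline** Section 2 describes the model. Section 3 gives the estimator and its properties, and Section 4 applies them to counterfactuals. Proofs are in the appendix.

## 2 Setup

For a matrix $Y$, let $\|Y\|$ be the operator norm, $\|Y\|_{\max}$ the largest absolute entry, and $\|Y\|_{\rm sum}$ the largest absolute row or column sum. Inequalities $\le$ and positive parts of matrices are entrywise. Throughout, $N\ge3$, $\ln N\le T\le N$ and $\tau=\sqrt{\ln N/T}$.

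Outcomes $y_t\in\mathbb R^N$ satisfy

$$y_t=Gy_t+\beta x_t+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

The researcher wants $G$ and the multiplier matrix $M=(I-G)^{-1}$. The constants $\rho\in(0,1)$ and $b\ge1$ below are known.

**Assumption 1.** Stability – $G\ge0$ has zero diagonal and $\|G\|_{\rm sum}\le\rho$.

This is stronger than a bound on the spectral radius. It does not limit the number of links.

**Assumption 2.** Data – Periods are independent and identically distributed, under one of two designs.

- *Undirected:* $G=G'$, $\beta=0$ and $\epsilon_t\sim N(0,\sigma^2I)$, with unknown $\sigma\in[1,b]$.
- *Directed:* $x_t\sim N(0,I)$ is observed and independent of $\epsilon_t\sim N(0,\Omega)$, with unknown $\beta\in[1,b]$ and unknown $\Omega$ satisfying $\|\Omega\|\le b^2$.

The first design uses only the covariance of outcomes, as in Marray (2025). Some restriction on direction is then needed, since an equally weighted directed cycle and its reversal generate the same covariance. The second design uses a covariate, as in De Paula et al. (2025), but has no contextual effects.

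Characteristics take one of two forms. Each defines a linear space $\mathcal V$ of matrices and a complexity $\omega$.

- *Types:* individual $i$ has an observed type $z_i\in\{1,\dots,K\}$, and every type occurs. The space $\mathcal V$ contains the matrices whose $(i,j)$ entry depends only on $(z_i,z_j)$, and $\omega=K$.
- *Pair classes:* each pair $i\ne j$ belongs to one of $m$ observed classes, such as distance bands. The space $\mathcal V$ contains the matrices with zero diagonal that are constant on each class, and $\omega=m\ln N$.

In the undirected design, classes and members of $\mathcal V$ are symmetric.

Let $A^u$ be the binary network with $A^u_{ij}=\mathbf 1\{G_{ij}>u\}$. Let $d_\tau(G)=\|A^\tau\|_{\rm sum}$ be the largest number of links above $\tau$ in a row or column. Stability gives $d_\tau(G)\le1/\tau$. Define the *discrepancy*

$$\delta(G)=\int_0^1\min\{1,\tau^2/u^2\}\,\operatorname{dist}(A^u,\mathcal V)\,du,\qquad \operatorname{dist}(Y,\mathcal V)=\min_{B\in\mathcal V}\|Y-B\|. \tag{2}$$

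It is small when there are few links, and also when characteristics predict the links well in aggregate.

Our first theorem needs no more. The others use a formation model.

**Assumption 3.** Link formation – $G$ differs from a random matrix $G^0\ge0$ in at most $k$ entries of each row and column. The matrix $G^0$ has zero diagonal and independent entries, up to symmetry in the undirected design. The law of $G^0_{ij}$ depends only on the types or the class of the pair. Each row and column of $G^0$ has expected sum at most one, and at most $d$ nonzero entries in expectation.

The weights may have any distribution, and $d=N$ is allowed. The exceptional entries may be chosen after seeing $G^0$, so a few links per individual can form strategically.

## 3 Estimation

### 3.1 Construction

We first absorb the unknown scale. Let $s=\sigma$ and $q=2$ in the undirected design, and $s=\beta$ and $q=1$ in the directed design. Put

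$$L=(I-G)/s,\qquad P=I-L,\qquad\bar\rho=1-(1-\rho)/b.$$

Then $P\ge0$, $\|P\|_{\rm sum}\le\bar\rho$, and $P_{ij}=G_{ij}/s$ for $i\ne j$.

Let $\zeta_t$ be $y_t$ in the undirected design and the stacked vector $(y_t,x_t)$ in the directed design. Call its covariance $\Xi$. For a batch of $n$ periods, let $S=n^{-1}\sum\zeta_t\zeta_t'$. Let $S^\circ$ be $S$ in the undirected design and the block $n^{-1}\sum y_tx_t'$ in the directed design. In both, $ES^\circ=L^{-q}$.

We estimate $P$ by an initial step and several rounds of four further steps. The tuning constants $c_1,c_2,V,\kappa$ depend only on $\rho$ and $b$, and are fixed in the appendix.

**Step 0. Bracket the network.** Compute $S_0$ from the first $\lfloor T/2\rfloor$ periods. Find $\tilde\Theta$, symmetric in the undirected design, with

$$\|\tilde\Theta\|_{\rm sum}\le4,\qquad\|\tilde\Theta S_0^\circ-I\|_{\max}\le4c_1\tau. \tag{3}$$

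Let $\lambda=32c_1\tau$. In the directed design set $\underline P=(I-\tilde\Theta-\lambda\mathbf{11}')_+$. In the undirected design obtain $\underline P$ by applying

$$\Gamma\mapsto\tfrac12\big(I+\Gamma^2-\tilde\Theta-\lambda\mathbf{11}'\big)_+ \tag{4}$$

$\lceil\ln N/(1-\bar\rho)\rceil$ times, starting from zero. Define

$$\mathcal C=\{\Gamma:\ \underline P\le\Gamma\le\underline P+c_2\tau\mathbf{11}',\ \|\Gamma\|_{\rm sum}\le\bar\rho\},$$

restricted to symmetric matrices in the undirected design.

Each round starts from some $\Gamma\in\mathcal C$ and uses two fresh batches of $n$ periods. Write $\Lambda=I-\Gamma$ and $\tau_n=\sqrt{\ln N/n}$.

**Step 1. Debias.** From the first batch, compute

$$X=\begin{cases}\Gamma+\displaystyle\int_0^\infty e^{-u\Lambda}(\Lambda^2S\Lambda^2-\Lambda^2)e^{-u\Lambda}\,du&\text{(undirected)},\\[2mm] \Gamma+\Lambda S^\circ\Lambda-\Lambda&\text{(directed)}.\end{cases} \tag{5}$$

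Each $X_{ij}$ equals a constant plus $\operatorname{tr}(Q^{ij}S)$, for a symmetric matrix $Q^{ij}$ determined by $\Gamma$. Estimate $n\operatorname{Var}(X_{ij})$ by $\hat v_{ij}=\min\{V,\,2\operatorname{tr}(Q^{ij}S_0Q^{ij}S_0)\}$.

**Step 2. Threshold with equalised noise.** Let $h=\kappa\tau_n$ and $\mathcal O=\{(i,j):i\ne j,\ \underline P_{ij}>h/4\}$. For standard normal $Z$, define the smoothed soft-threshold

$$\psi(x,w)=E(x-h+\sqrt w\,Z)_+.$$

Set $H_{ii}=\underline P_{ii}$, and

$$H_{ij}=\psi\big(X_{ij},(2V-\hat v_{ij})/n\big)\quad\text{for }(i,j)\in\mathcal O. \tag{6}$$

All other entries of $H$ are zero.

The choice of smoothing is essential to our argument. What thresholding removes from a link depends on the noise in its estimate, and that noise varies with the surrounding network. A row may hold of order $1/h$ links near the threshold, so these differences accumulate. In (6), sampling noise and smoothing add up to nearly the same variance $2V/n$ for every pair. The amount removed is then approximately a fixed function of the link's weight.

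**Step 3. Restore the missing influence.** From the second batch, choose $\hat B\in\mathcal V$ as follows. Let $J=I-H$.

*Types.* Let $U$ be the $N\times K$ matrix of type indicators, scaled so that $U'U=I$. Put $C_1=U'J^{-1}U$ and $C_2=C_1^{-1}U'J^{-2}UC_1^{-1}$. Set

$$\hat B=U(C_1^{-1}-\hat Z^{-1})U',\qquad
\hat Z=\begin{cases}C_2^{-1/2}\big(C_2^{1/2}U'SU\,C_2^{1/2}\big)^{1/2}C_2^{-1/2}&\text{(undirected)},\\ U'S^\circ U&\text{(directed)}.\end{cases} \tag{7}$$

*Pair classes.* Let $\mathcal B$ contain the $B\in\mathcal V$ with entries in $N^{-2}\mathbb Z\cap[-2,2]$ and $\|H+B\|\le(1+\bar\rho)/2$. Put $\mu_B=(J-B)^{-q}$. For each pair $B,B^*\in\mathcal B$, record a pair $(a,a^*)$ of leading unit singular vectors of $\mu_B-\mu_{B^*}$. Choose $\hat B\in\mathcal B$ to minimise $\max|a'(S^\circ-\mu_B)a^*|$, where the maximum is over all recorded pairs.

If either rule is undefined, set $\hat B=0$.

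**Step 4. Project.** Replace $\Gamma$ by a point of $\mathcal C$ nearest to $H+\hat B$ in operator norm.

Batch sizes roughly double from one round to the next, as specified in Algorithm 1. Call the last iterate $\hat P$. We report

$$\hat s=\frac1{1-\operatorname{tr}(\hat P)/N},\qquad\hat G=\hat s\,(\hat P-\operatorname{diag}\hat P),\qquad\hat M=\hat s^{-1}(I-\hat P)^{-1}. \tag{8}$$

### 3.2 Theoretical properties

From here on, $C$ and $c$ are positive constants that depend only on $\rho$ and $b$.

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed network $G$,*

$$E\|\hat G-G\|+E\|\hat M-M\|\le C\Big\{\tau\sqrt{1+d_\tau(G)}+\delta(G)+\sqrt{\omega/T}\Big\}.$$

The three terms are the noise in the detectable links, the unpredictable part of the remaining links, and the cost of estimating the effects of characteristics. The first is at most $2\sqrt\tau$ for every stable network.

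If $G$ has at most $d$ links per row and column, then $\delta(G)\le2d\tau$. So with irrelevant characteristics the estimator still attains the usual rate $d\tau$, up to the last term.

When $G$ is random, (1) need not be stable. We therefore define the *risk* of an estimator as its expected operator norm error on the event that $G$ satisfies Assumption 1, with zero loss elsewhere. Given such a $G$, the data follow Assumption 2.

**Theorem 2.** *Under Assumptions 2 and 3, the risks of $\hat G$ and $\hat M$ are at most*

$$C\Big\{\min\big(\tau\sqrt d,\ \sqrt\tau\big)+\frac{\ln N}{\sqrt T}+k\tau+\sqrt{\omega/T}\Big\}.$$

*In particular, they tend to zero uniformly in $d$ when $T/(\ln^2N+k^2\ln N+\omega)\to\infty$.*

The next theorem shows that this rate is the right one.

**Theorem 3.** *Take either design, with $\sigma=1$ or with $\beta=1$ and $\Omega=I$. Let $N$ exceed a constant depending on $\rho$.*

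*(a) Let $T\ge\ln^3N$ and $d\ge\ln N$. Some law with one type and $k=0$ satisfies Assumption 3, is stable with probability at least $1-N^{-3}$, and gives every estimator of $G$ a risk of at least $c\min(\tau\sqrt d,\sqrt\tau)$. This holds even if the estimator knows the law.*

*(b) Let there be $K$ types of equal size, with $K$ above an absolute constant. Consider the stable networks whose off-diagonal entries depend only on types. Every estimator has worst-case risk at least $c\min(1,\sqrt{K/T})$ over them.*

*(c) Consider the stable networks whose off-diagonal entries depend only on two types. Every estimator that does not observe the types has worst-case risk at least $c$ over them.*

Take $T\ge\ln^3N$ and $K\le T$ types of equal size. By Theorems 2 and 3, the minimax risk over all laws in Assumption 3 with $k=0$ and unrestricted degrees is of order

$$\Big(\frac{\ln N}{T}\Big)^{1/4}+\sqrt{\frac KT}. \tag{9}$$

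For bounded $K$, the term $\sqrt{K/T}$ is already covered by part (a).

Part (c) shows that outcomes alone do not suffice. Characteristics alone do not suffice either. For even $N$, let $G$ be $\rho$ times a uniformly random perfect matching, which satisfies Assumption 3 with $k=1$. Two independent draws are at least $\rho$ apart with probability at least $2/3$. Any estimator that ignores outcomes therefore has risk at least $\rho/3$.

Consistency does not require links to be recoverable. The proof of (a) shows that the expected number of misclassified pairs is at least a quarter of the expected number of links, whatever the estimator. Theorem 2 applies to the same law.

### 3.3 Implementation

**Algorithm 1**

1. If $T<32\ln N$, set $\hat P=0$ and go to line 4.
2. Run Step 0. If (3) is infeasible, or $\underline P$ or an iterate of (4) has $\|\cdot\|_{\rm sum}>\bar\rho$, set $\hat P=0$ and go to line 4. Otherwise set $\Gamma=\underline P$.
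3. Let $n_r=\lfloor2^{-r-2}T\rfloor$, and let $r^*$ be the largest $r$ with $n_r\ge\ln N$. For $r=r^*,\dots,1$, run Steps 1–4 on two unused batches of $n_r$ periods. Set $\hat P=\Gamma$.
4. Return (8).

The algorithm uses at most $T$ periods and $O(\ln T)$ rounds. Problem (3) is a linear program. The integral in (5) and the matrices $Q^{ij}$ come from Lyapunov equations. The function $\psi$ has a closed form in the normal distribution function. Step 4 is a semidefinite program, and solving it to within $1/N$ leaves the bounds unchanged.

The running time is therefore polynomial in $N$ for any number of types, and for any fixed number of pair classes. We have not optimised the constants or run simulations.

## 4 Application: counterfactuals and targeting

Suppose that a planner chooses an intervention $a$ from a compact subset $\mathcal A$ of the unit ball and obtains welfare $W(Ma)$. Let $W$ be 1-Lipschitz on the ball of radius $1/(1-\bar\rho)$. After rescaling, this includes quadratic objectives like those of Galeotti et al. (2020). Let $\hat a$ maximise $W(\hat Ma)$ over $\mathcal A$.

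**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, the bound of that theorem also applies, up to a factor of two, to:*

1. *the largest error in a predicted response, $\sup_{\|a\|\le1}\|\hat Ma-Ma\|$;*
2. *the root mean squared error in Katz–Bonacich centralities, $N^{-1/2}\|\hat M\mathbf1-M\mathbf1\|$;*
3. *the regret $\max_{a\in\mathcal A}W(Ma)-W(M\hat a)$, uniformly over $W$ and $\mathcal A$.*

To see why characteristics matter here, take $G_{ij}=\rho/N$ for all $i\ne j$. Every link is far below any usable threshold. An estimator that sets undetected links to zero reports centralities of one, when they are close to $1/(1-\rho)$. With a single type, Theorem 1 gives an error of order $\tau$.

The same distinction bears on empirical work such as Marray's (2025) study of the Swing riots, where few links are detected. In model (1), a sparse estimate is compatible with a large total influence carried by weak links. His rule separating nearby from distant parishes is an example of two pair classes. His outcomes are counts, however, so our Gaussian guarantees do not apply directly to those data.

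## 5 Conclusion

In a stable Gaussian social interactions model, outcomes reveal the strong links and characteristics account for the weak ones. When links form independently given a few observed types, a panel of polylogarithmic length estimates the realised network in operator norm at any density. For $\ln^3N\le T\le N$, the optimal rate is $(\ln N/T)^{1/4}$.

The characteristics must capture the systematic variation in weak links. Theorem 1 measures the cost when they do not, and Theorem 3(c) shows that this cost cannot be avoided in general. We leave open non-Gaussian or serially dependent shocks, contextual effects, and networks that approach instability.

# Appendix

## A1 Preliminaries

Let $\|Y\|_{\rm rc}$ be the largest Euclidean norm of a row or column of $Y$. The following inequalities are elementary, where $\bullet$ is either $\max$ or $\rm rc$:

$$\begin{gathered}
\|Y\|\le\|Y\|_{\rm sum},\qquad\|Y\|_{\rm rc}^2\le\|Y\|_{\max}\|Y\|_{\rm sum},\qquad\|FYF^*\|_\bullet\le\|F\|_{\rm sum}\|Y\|_\bullet\|F^*\|_{\rm sum},\\
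\|YFY\|_{\max}\le\|F\|\,\|Y\|_{\rm rc}^2,\qquad\|YFY\|_{\rm rc}\le\|F\|\,\|Y\|\,\|Y\|_{\rm rc}.
\end{gathered} \tag{A1}$$

For positive definite $Y_1$ and positive semidefinite $Y_2$,

$$\|Y_1^{1/2}-Y_2^{1/2}\|\le\|Y_1-Y_2\|/\lambda_{\min}(Y_1)^{1/2}. \tag{A2}$$

This holds because the difference of the square roots equals $\int_0^\infty e^{-uY_1^{1/2}}(Y_1-Y_2)e^{-uY_2^{1/2}}du$.

We use four known results.

**F1** (Bernstein's inequality). Since $\|\Xi\|\le C$, fixed unit vectors $a,a^*$ and $x>0$ satisfy

$$\Pr\{|a'(S-\Xi)a^*|>C(\sqrt{x/n}+x/n)\}\le2e^{-x}.$$

For $n\ge\ln N$, it follows that $\|S-\Xi\|_{\max}\le C\tau_n$ both in expectation and with probability at least $1-N^{-3}$. For $p$ fixed pairs of unit vectors, it follows that $E\min\{1,\max|a'(S-\Xi)a^*|\}\le C\sqrt{\ln(2p)/n}$.

**F2** (Pisier, 1986, Theorem 2.2). Let $f$ be a smooth matrix-valued function whose derivative has polynomial growth, and let $g,\tilde g$ be independent standard normal vectors. Then $E\|f(g)-Ef(g)\|\le\frac\pi2E\|Df(g)\tilde g\|$.

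**F3** (Tropp, 2015, Theorem 4.1.1). An $N\times N$ matrix $Y$ with centred, jointly Gaussian entries satisfies

$$E\|Y\|\le\sqrt{2\ln(2N)\max\{\|EYY'\|,\|EY'Y\|\}}.$$

**F4** (Bandeira and van Handel, 2016, Theorems 1.1 and 3.1). Let $Y_{ij}=g_{ij}A_{ij}$, where $A$ is a fixed binary $N\times N$ matrix and the $g_{ij}$ are independent standard normal. The entries may instead be independent up to symmetry, with $Y$ symmetric. Then $E\|Y\|\le C(\|A\|_{\rm sum}^{1/2}+\sqrt{\ln N})$.

## A2 Proofs

### A2.1 Theorem 1

We always have $\|\hat P\|_{\rm sum}\le\bar\rho$, and $|1/\hat s-1/s|\le\|\hat P-P\|$. Hence (8) gives

$$\|\hat G-G\|+\|\hat M-M\|\le C\|\hat P-P\|,$$

and it suffices to bound $E\|\hat P-P\|$. Since $\|\hat P-P\|\le2$, we may assume $T\ge32\ln N$.

By F1, choose $c_1$ so that $\mathcal E_0=\{\|S_0-\Xi\|_{\max}\le c_1\tau\}$ has probability at least $1-N^{-3}$. Its complement contributes at most $2N^{-3}\le2\tau$. From now on we condition on a first half of the sample in $\mathcal E_0$. Until the last paragraph of the proof, no constant $C$ depends on $\kappa$.

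We show in turn that the bracket contains $P$, that debiasing leaves a quadratic remainder, that thresholding recovers $P$ up to a member of $\mathcal V$, and that Step 3 finds this member.

**Lemma 1.** *For a suitable $c_2$, we have $\underline P\ge0$ and $P\in\mathcal C$.*

*Proof.* The matrix $\Theta=L^q$ has $\|\Theta\|_{\rm sum}\le4$, so it is feasible in (3). Any feasible point satisfies $\|\tilde\Theta L^{-q}-I\|_{\max}\le8c_1\tau$. Multiplying on the right by $\Theta$ gives $\|\tilde\Theta-\Theta\|_{\max}\le\lambda$. In the directed design this yields $0\le P-\underline P\le2\lambda\mathbf{11}'$.

In the undirected design, $P=\frac12(I+P^2-\Theta)$. Suppose $0\le\Gamma\le P$, and let $\Gamma^+$ be its image under (4). Since $\Gamma^2\le P^2$, we have $0\le\Gamma^+\le P$. Moreover,

$$P-\Gamma^+\le\tfrac12\{P(P-\Gamma)+(P-\Gamma)\Gamma\}+\lambda\mathbf{11}'.$$

Thus $\|P-\Gamma^+\|_{\max}\le\bar\rho\|P-\Gamma\|_{\max}+\lambda$. After the prescribed number of iterations, $\|P-\underline P\|_{\max}\le1/N+\lambda/(1-\bar\rho)\le c_2\tau$. ∎

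In the next two lemmas, $\Gamma\in\mathcal C$ is fixed and expectations are over a fresh batch of size $n\in[\ln N,T]$. Put $D=P-\Gamma$, so that $\Lambda=L+D$.

**Lemma 2.** *The remainder $R=EX-P$ satisfies $\|R\|_{\max}\le C\tau$ and $\|R\|_{\rm rc}\le C\sqrt\tau\,\|D\|$.*

*Proof.* Both $P$ and $\Gamma$ lie in $\mathcal C$, so $\|D\|_{\max}\le c_2\tau$ and $\|D\|_{\rm sum}\le2$. By (A1), $\|D\|_{\rm rc}\le C\sqrt\tau$.

In the directed design, expanding $\Lambda L^{-1}\Lambda$ gives $R=DL^{-1}D$, and (A1) applies.

In the undirected design, let $\Delta=\Lambda^2-L^2=\Lambda D+DL$. Then $\|\Delta\|\le4\|D\|$ and $\|\Delta\|_{\rm rc}\le4\|D\|_{\rm rc}$. We have

$$\Lambda^2L^{-2}\Lambda^2-\Lambda^2=\Delta+\Delta L^{-2}\Delta=(\Lambda D+D\Lambda)-D^2+\Delta L^{-2}\Delta.$$

Since $\int_0^\infty e^{-u\Lambda}(\Lambda D+D\Lambda)e^{-u\Lambda}du=D$,

$$R=\int_0^\infty e^{-u\Lambda}(\Delta L^{-2}\Delta-D^2)e^{-u\Lambda}\,du.$$

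The claims follow from (A1) and $\|e^{-u\Lambda}\|_{\rm sum}\le e^{-u(1-\bar\rho)}$. ∎

In both designs we can write

$$X-EX=\int F_u(S-\Xi)\tilde F_u'\,\nu(du),\qquad\int\|F_u\|_{\rm sum}\|\tilde F_u\|_{\rm sum}\,\nu(du)\le C. \tag{A3}$$

In the undirected design, $F_u=\tilde F_u=\Lambda^2e^{-u\Lambda}$ and $\nu$ is Lebesgue measure on $[0,\infty)$. In the directed design, $\nu$ is a point mass, $F=(\Lambda,0)$ and $\tilde F=(0,\Lambda')$.

By (A3), the absolute entries of $Q^{ij}$ sum to at most $C$. So the variable $\zeta_t'Q^{ij}\zeta_t$ has bounded third absolute moment. Its variance is $v_{ij}=2\operatorname{tr}(Q^{ij}\Xi Q^{ij}\Xi)$. Fix $V\ge1$ large enough that the cap in $\hat v_{ij}$ never binds on $\mathcal E_0$. Then

$$0\le\hat v_{ij}\le V,\qquad|\hat v_{ij}-v_{ij}|\le C\tau. \tag{A4}$$

**Lemma 3.** *If $\kappa$ exceeds a constant, then $0\le H\le P$ with probability at least $1-N^{-3}$, and*

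$$E\operatorname{dist}(P-H,\mathcal V)\le C\kappa^{-1/2}\|D\|+C\kappa^2\frac Tn\Big\{\tau\sqrt{1+d_\tau(G)}+\delta(G)\Big\}.$$

*Proof.* Let $\ell$ be the largest number of elements of $\mathcal O$ in a row or column. On $\mathcal O$ we have $G_{ij}\ge P_{ij}>h/4$. For $\kappa\ge4$, this gives

$$\ell\le d_\tau(G),\qquad\ell\le4/h,\qquad\ell\tau_n\le1. \tag{A5}$$

By F1, (A3) and Lemma 2, $\|X-P\|_{\max}\le C\tau_n$ with probability at least $1-N^{-3}$. Also $0\le\psi(x,w)\le(x-h)_++\sqrt w$. On that event and on $\mathcal O$,

$$H_{ij}\le(P_{ij}+C\tau_n-h)_++C\tau_n\le\max\{P_{ij},h/4\}=P_{ij}$$

for large $\kappa$. This proves the first claim.

Let $\bar w=2V/n$ and $\bar\psi(x)=\psi(x,\bar w)$. Let $\bar H$ equal $\bar\psi(P_{ij})$ on $\mathcal O$, and equal $H$ elsewhere. We bound $EH-\bar H$, then $H-EH$, then the distance of $P-\bar H$ from $\mathcal V$.

**Part 1: bias.** Direct differentiation gives

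$$0\le\partial_x\psi\le1,\qquad|\partial_x^3\psi|\le1/w,\qquad|\partial_w\psi|\le w^{-1/2}.$$

Fix $(i,j)\in\mathcal O$ and put $w=(2V-\hat v_{ij})/n\ge V/n$. Write $X_{ij}=P_{ij}+R_{ij}+\xi$, where $\xi$ is the average of $n$ independent centred variables with variance $v_{ij}$ and bounded third absolute moment.

Dropping $R_{ij}$ changes $E\psi(X_{ij},w)$ by at most $|R_{ij}|$. Next, replace the summands of $\xi$ one at a time by normal variables of the same variance. By Taylor's theorem each replacement costs at most $Cw^{-1}n^{-3}$, so the total cost is at most $C/n$. The result is

$$E\psi\big(P_{ij}+\sqrt{v_{ij}/n}\,Z,\ w\big)=\psi\big(P_{ij},\ \bar w+(v_{ij}-\hat v_{ij})/n\big).$$

By (A4), this is within $C\tau/\sqrt n$ of $\bar\psi(P_{ij})$. Hence $|EH_{ij}-\bar H_{ij}|\le|R_{ij}|+C\tau_n^2$.

Sum over a row or column of $\mathcal O$, and use Cauchy–Schwarz, Lemma 2 and (A5):

$$\|EH-\bar H\|\le\sqrt\ell\,\|R\|_{\rm rc}+C\ell\tau_n^2\le C\kappa^{-1/2}\|D\|+C\tau_n. \tag{A6}$$

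**Part 2: fluctuation.** If $\ell=0$, then $H$ is not random, so assume $\ell\ge1$. Let $\tilde\zeta_t$ be an independent copy of the batch. By F2, $E\|H-EH\|\le\frac\pi2E\|Y\|$, where

$$Y_{ij}=\Psi_{ij}\dot X_{ij},\qquad\dot X=\int F_u\dot S\tilde F_u'\,\nu(du),\qquad\dot S=\frac1n\sum_t(\zeta_t\tilde\zeta_t'+\tilde\zeta_t\zeta_t').$$

Here $\Psi_{ij}\in[0,1]$ is the derivative of $\psi$ at $X_{ij}$ on $\mathcal O$, and is zero elsewhere. It depends only on the original batch. Conditional on that batch, $Y$ is a centred Gaussian matrix. Write $\tilde E$ for the conditional expectation, and let $\eta=\|S-\Xi\|_{\max}$.

For any vectors $f,g$,

$$\tilde E(f'\dot Sg)^2\le\frac2n\{(f'Sf)(g'\Xi g)+(f'\Xi f)(g'Sg)\},\qquad f'Sf\le C\|f\|^2+\eta\|f\|_1^2.$$

Fix a unit vector $a$, and let $a^j$ be the vector with entries $a_i\Psi_{ij}$. It has at most $\ell$ nonzero entries, so $\|a^j\|_1^2\le\ell\|a^j\|^2$. Take $f=F_u'a^j$ and $g=\tilde F_u'e_j$, where $e_j$ is the $j$th basis vector. Minkowski's inequality and (A3) give

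$$\tilde E(a'Ye_j)^2=\tilde E\big((a^j)'\dot Xe_j\big)^2\le C(1+\eta\ell)\|a^j\|^2/n.$$

Now $\sum_j\|a^j\|^2=\sum_ia_i^2\sum_j\Psi_{ij}^2\le\ell$. Therefore $\|\tilde EYY'\|\le C\ell(1+\eta\ell)/n$. Exchanging rows and columns gives the same bound for $\tilde EY'Y$.

By F1 and (A5), $\ell E\eta\le C$. So F3 and Jensen's inequality yield

$$E\|H-EH\|\le C\tau_n\sqrt\ell. \tag{A7}$$

**Part 3: the influence removed.** Let $\phi(x)=x-\bar\psi(x)$. For large $\kappa$, an off-diagonal entry outside $\mathcal O$ has $P_{ij}\le h/4+c_2\tau\le h/2$. For $0\le x\le h/2$ and large $\kappa$,

$$0\le\bar\psi(x)\le\sqrt{\bar w}\,e^{-h^2/(8\bar w)}\le CN^{-2}.$$

So every off-diagonal entry of $P-\bar H$ is within $CN^{-2}$ of $\phi(P_{ij})-\phi(0)$. The diagonal entries are at most $c_2\tau$ in absolute value. Since $P_{ij}=G_{ij}/s$ off the diagonal,

$$\Big\|P-\bar H-\int_0^1\phi'(u)A^{su}\,du\Big\|\le C\tau.$$

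We have $\phi'(u)=\Pr(u+\sqrt{\bar w}Z\le h)$. Take $\kappa$ large enough that $\bar w\le h^2$. Chebyshev's inequality for $u\ge2h$ then gives $0\le\phi'(u)\le\min\{1,4h^2/u^2\}$ for all $u>0$.

Distance from a subspace is a seminorm. Changing variables and using (2),

$$\operatorname{dist}(P-\bar H,\mathcal V)\le C\tau+4b(h/\tau)^2\delta(G)=C\tau+4b\kappa^2(T/n)\,\delta(G). \tag{A8}$$

Add (A6), (A7) and (A8), and use $\ell\le d_\tau(G)$ and $\tau_n\le(T/n)\tau$. ∎

**Lemma 4.** *Fix $H$ with $0\le H\le P$, symmetric in the undirected design. Let $\gamma=\operatorname{dist}(P-H,\mathcal V)$. On a fresh batch of size $n\le T$,*

$$E\min\{1,\|H+\hat B-P\|\}\le C\big(\gamma+\sqrt{\omega/n}\big).$$

*Proof.* Since $1/N\le\sqrt{\omega/n}$, we may assume $\gamma+1/N\le(1-\bar\rho)/2$. Otherwise the claim is trivial.

Let $B_0\in\mathcal V$ attain $\gamma$, and put $L_0=J-B_0$. Then $\|L_0-L\|=\gamma$. Both $J$ and $L_0$ have norm at most 2, and their symmetric parts have eigenvalues at least $(1-\bar\rho)/2$. Their inverses are therefore bounded, and also have symmetric parts with eigenvalues at least $c$.

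*Types.* Write $B_0=UB_*U'$ and $Z_0=U'L_0^{-1}U$. By the last remark, $C_1$, $Z_0$ and their inverses have norm at most $C$. In the undirected design the same holds for the positive definite matrix $C_2$.

From $J=L_0+UB_*U'$ we obtain $L_0^{-1}U=J^{-1}U(I+B_*Z_0)$. Multiplying on the left by $U'$ gives $Z_0=C_1(I+B_*Z_0)$. Hence

$$B_*=C_1^{-1}-Z_0^{-1},\qquad L_0^{-1}U=J^{-1}UC_1^{-1}Z_0.$$

In the undirected design, it follows that $U'L_0^{-2}U=Z_0C_2Z_0$. So in both designs, replacing $S^\circ$ by $L_0^{-q}$ in (7) returns exactly $Z_0$ and $B_0$.

Let $\eta=\|U'(S^\circ-L_0^{-q})U\|$. We have $\|\hat Z-Z_0\|\le C\eta$, by (A2) in the undirected design. When $\eta\le c$, the matrix $\hat Z$ is invertible and $\|\hat B-B_0\|\le C\eta$. In every case,

$$\min\{1,\|H+\hat B-P\|\}\le\gamma+C\min\{1,\eta\}.$$

Finally, $\eta\le C\gamma+\|U'(S^\circ-L^{-q})U\|$. The last norm is at most twice the maximum of the bilinear form over a $1/4$-net of the unit sphere of $\mathbb R^K$. Such a net needs at most $9^K$ points, so F1 completes this case.

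*Pair classes.* We have $\|B_0\|\le\|P-H\|+\gamma\le2$. Rounding its entries to the grid gives $B_1\in\mathcal V$ with $\|H+B_1-P\|\le\gamma+1/N$. Hence $B_1\in\mathcal B$.

Write $|Y|_*=\max|a'Ya^*|$ over the recorded pairs. By the choice of these pairs and of $\hat B$,

$$\|\mu_{\hat B}-\mu_{B_1}\|=|\mu_{\hat B}-\mu_{B_1}|_*\le2|S^\circ-\mu_{B_1}|_*\le2|S^\circ-L^{-q}|_*+C(\gamma+1/N).$$

Every $J-B$ with $B\in\mathcal B$ is well conditioned, and is positive definite in the undirected design. Taking inverses, and using (A2) if $q=2$, gives $\|\hat B-B_1\|\le C\|\mu_{\hat B}-\mu_{B_1}\|$. There are at most $(4N^2+1)^{2m}$ recorded pairs, and they do not depend on the batch. F1 completes the proof. ∎

*Proof of Theorem 1.* Let

$$\mathcal R=\tau\sqrt{1+d_\tau(G)}+\delta(G)+\sqrt{\omega/T}.$$

Let $\pi_r$ be the expected value of $\|\Gamma-P\|$ after round $r$, and let $\pi_{r^*+1}\le2$ be its initial value. Since $P\in\mathcal C$, Step 4 returns a matrix within $2\min\{1,\|H+\hat B-P\|\}$ of $P$.

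Apply Lemma 3 conditionally on the earlier rounds, and then Lemma 4 conditionally on $H$. Using $T/n_r\le2^{r+3}$,

$$\pi_r\le C_0\kappa^{-1/2}\pi_{r+1}+C\kappa^22^r\mathcal R,$$

where $C_0$ does not depend on $\kappa$. Fix $\kappa$ large enough for Lemma 3 and for $C_0\kappa^{-1/2}\le1/4$. Then

$$\pi_1\le2\cdot4^{-r^*}+C\mathcal R\sum_{r\ge1}4^{1-r}2^r.$$

Maximality of $r^*$ gives $2^{-r^*}\le16\tau^2$. Hence $\pi_1\le C\mathcal R$. ∎

### A2.2 Theorem 2

*Proof.* Changing $k$ entries per row and column changes each $A^u$ by a matrix of norm at most $k$. The weight in (2) integrates to at most $2\tau$. Therefore

$$\delta(G)\le\delta(G^0)+2k\tau,\qquad d_\tau(G)\le d_\tau(G^0)+k.$$

Now let $A^u$ refer to $G^0$. By Markov's inequality, each row and column sum of $A^u$ has mean at most $\bar d_u=\min(d,1/u)$. Each is a sum of independent Bernoulli variables. The exponential moment bound for the maximum of $2N$ such sums gives

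$$E\|A^u\|_{\rm sum}\le\ln(2N)+(e-1)\bar d_u. \tag{A9}$$

In particular, $\tau E\sqrt{1+d_\tau(G^0)}\le C\tau(\sqrt{\bar d_\tau}+\sqrt{\ln N})$.

Off the diagonal, $EA^u$ agrees with a member of $\mathcal V$ whose entries lie in $[0,1]$. So $\operatorname{dist}(A^u,\mathcal V)\le1+\|A^u-EA^u\|$.

By symmetrisation and comparison of random signs with Gaussians, $E\|A^u-EA^u\|\le CE\|(g_{ij}A^u_{ij})\|$. Apply F4 conditionally on $A^u$, and then (A9):

$$E\operatorname{dist}(A^u,\mathcal V)\le C\big(\sqrt{\bar d_u}+\sqrt{\ln N}\big).$$

Splitting the integral at $u=\tau$ gives

$$\int_0^1\min\{1,\tau^2/u^2\}\sqrt{\bar d_u}\,du\le3\min(\tau\sqrt d,\sqrt\tau).$$

Thus $E\delta(G^0)\le C\{\min(\tau\sqrt d,\sqrt\tau)+\tau\sqrt{\ln N}\}$. Apply Theorem 1 conditionally on each stable $G$ and take expectations, noting that $\tau\sqrt{\bar d_\tau}=\min(\tau\sqrt d,\sqrt\tau)$. ∎

### A2.3 Theorem 3

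*Proof.* For stable $G$ and $G^*$, the covariance matrices of $\zeta_t$ have eigenvalues in $[c,C]$. They differ by at most $C\|G-G^*\|_F$ in Frobenius norm. The Kullback–Leibler divergence between the laws of the two panels therefore satisfies

$$\mathrm{KL}\le CT\|G-G^*\|_F^2. \tag{A10}$$

**Part (a).** Since $T\ge\ln^3N$, we may replace $d$ by $\min(d,1/\tau)$ and still have $d\ge\ln N$. Let each link be present independently with probability $p=d/N$ and weight $\theta=c_0\tau$. Here $c_0\le\rho/9$ is a small constant, and links are unordered pairs in the undirected design.

Let $\mathcal F$ be the set of such networks with all degrees at most $9d$. Its members are stable. By Chernoff's bound, all degrees are at most $8d$ with probability at least $1-2N\cdot2^{-8d}\ge1-N^{-3}$.

Replacing an estimator $\tilde G$ by a nearest member of $\mathcal F$ at most doubles its error when $G\in\mathcal F$. So assume $\tilde G\in\mathcal F$. If $G\in\mathcal F$ and the two matrices differ in $\chi$ entries, then $\chi\le18Nd$ and

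$$\|\tilde G-G\|\ge\frac{\|\tilde G-G\|_F}{\sqrt N}=\theta\sqrt{\chi/N}\ge\frac{\theta\chi}{N\sqrt{18d}}. \tag{A11}$$

Fix a pair and condition on all other links. With probability at least $1/2$, these give degrees at most $8d$. In that case $G\in\mathcal F$ whether or not the pair is linked. Let $f_1$ and $f_0$ be the densities of the panel with and without the link. Any rule misclassifies the pair with probability at least

$$\int\min\{(1-p)f_0,\ pf_1\}\ge p\,\Pr\nolimits_1\{f_1/f_0\le(1-p)/p\}.$$

Because $T\le N$, we have $p\le N^{-1/2}$. So $\ln\{(1-p)/p\}\ge\frac13\ln N$ for large $N$. By (A10),

$$E_1\{\ln(f_1/f_0)\}_+\le\mathrm{KL}+1\le Cc_0^2\ln N+1.$$

For small $c_0$ and large $N$, Markov's inequality shows that the probability on the right of the previous display is at least $1/2$. Summing over pairs gives $E[\chi\mathbf1\{G\in\mathcal F\}]\ge N(N-1)p/4$. By (A11), the risk is at least $c\tau\sqrt d$.

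**Part (b).** For $v\in\{-1,1\}^K$ and $\alpha\in(0,1]$, define

$$G^v_{ij}=\frac\rho{2N}(1+\alpha v_{z_i}v_{z_j}),\qquad i\ne j.$$

These networks are stable. By Hoeffding's inequality and greedy selection, there are at least $e^{K/8}/2$ vectors $v$ whose pairwise inner products are at most $K/2$ in absolute value.

For two of them, $G^v-G^{v^*}$ is $\rho\alpha/2$ times the difference of two rank-one projections. The angle between their ranges is at least $\pi/3$. The difference therefore has operator norm at least $\sqrt3\rho\alpha/4$ and Frobenius norm at most $\rho\alpha$.

Take $\alpha=c_0\min(1,\sqrt{K/T})$ with $c_0$ small. By (A10), all divergences are at most $K/64$. Fano's inequality gives a worst-case risk of at least $c\alpha$.

**Part (c).** Use the construction in (b) with $K=N$ and $z_i=i$. Each $G^v$ depends only on the two types $v_i\in\{-1,1\}$, which the estimator does not observe. Since $T\le N$, the lower bound is a constant. ∎

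### A2.4 Corollary 1

*Proof.* The first quantity equals $\|\hat M-M\|$, and the second is at most $\|\hat M-M\|$. Both $M$ and $\hat M$ have norm at most $1/(1-\bar\rho)$. So $|W(\hat Ma)-W(Ma)|\le\|\hat M-M\|$ for every $a\in\mathcal A$. Applying this at $\hat a$ and at an optimal intervention bounds the regret by $2\|\hat M-M\|$. ∎
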